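# Blind calibration with analytic sensors: The exact threshold and an algorithm that reaches it

Claude

*Autonomous unpublished manuscript*

**Abstract.** In blind calibration, $P$ signals of length $N$ are measured through one matrix by sensors with unknown parameters. We determine the measurement rate needed for exact reconstruction when $P$ is fixed, the sensors are noiseless and piecewise analytic, and the rows of the signal matrix are i.i.d. from a mixture of densities on analytic manifolds. The laws of the signals and parameters are assumed known. The threshold is a supremum over the subspaces of $\mathbb R^P$, and it can exceed the count of unknowns per equation by any factor.

Below the threshold, exact reconstruction fails for every matrix that gives the sensors asymptotically Gaussian inputs. Above it, provided no direction is invisible to all sensors, i.i.d. Gaussian matrices determine the span of the signals. Under the same condition, a spatially coupled matrix and an arbitrarily small fraction of calibrated sensors allow reconstruction to precision $\varepsilon$ in $O(N^2\log(1/\varepsilon))$ operations. For unknown positive gains and $\rho$-sparse Gauss–Bernoulli signals, the threshold is $\rho P/(P-1)$. In that case coupled message passing reaches arbitrarily small mean squared error above the threshold with no calibrated sensor.

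## 1 Introduction

Compressed sensing reconstructs a signal from few measurements, assuming that the response of each sensor is known. When it is not, one can measure several signals with the same device and infer the responses together with the signals. The basic question about this *blind calibration* is how many sensors it requires.

Gribonval and co-authors treated unknown gains by convex optimization [2, 3]. Schülke and collaborators introduced cal-AMP, an Approximate Message Passing (AMP) algorithm for general sensors [4, 5]. Gabrié, Barbier, Krzakala and Zdeborová [1] rewrote it on vectors of $\mathbb R^P$ and derived a matrix-valued State Evolution (SE). For unknown gains and $\rho$-sparse signals, they compared its performance with the counting bound on the rate $\alpha=M/N$,
$$\alpha_{\min}=\rho\,\frac{P}{P-1}.$$
Rigorous work has concentrated on gains and phases. Li, Lee and Bresler proved identifiability under subspace and joint sparsity constraints [6]. The efficient methods of [7, 8] have guarantees up to constant or logarithmic factors.

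For calibrated sensors much more is known. Wu and Verdú identified the optimal rate as the information dimension of the signal [9]. Following [10, 11], Donoho, Javanmard and Montanari proved that AMP reaches this rate with spatially coupled matrices [12]. Pascual Cobo, Hsieh and Venkataramanan analyzed spatial coupling for one signal and a nonlinear channel [13]. Haghighatshoar treated two correlated signals measured linearly by independent matrices [14].

These results do not say whether the counting bound can be reached efficiently, or what replaces it for general sensors. The difficulty is that all signals share one matrix. Any linear combination of them may be harder to reconstruct than the others, and the SE can stall at a singular error matrix. Our contributions are the following.

- In Section 2 we define a threshold $\alpha_*$ by one inequality for each subspace of $\mathbb R^P$. We prove that exact reconstruction fails below it for matrices with Gaussian input statistics. For non-degenerate sensors, we prove that i.i.d. Gaussian matrices determine the span of the signals above it.
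- In Section 3 we prove, for non-degenerate sensors, that spatially coupled cal-AMP reaches arbitrarily small error at every rate above $\alpha_*$. It must be started either by informative sensors, defined below, or by a small fraction of calibrated ones.
- In Section 4 we turn small error into exact reconstruction, using an arbitrarily small fraction of calibrated sensors.
- In Section 5 we compute $\alpha_*$ for Gauss–Bernoulli signals. Counting is correct for gains and can be wrong for offsets.

The subspace condition is analogous to the finiteness condition for Brascamp–Lieb inequalities [15, 16], and Lemma 4 is in the spirit of operator scaling [17]. The summation by parts in Lemma 5 adapts the potential method of Yedla, Jian, Nguyen and Pfister [18]. The last stage of the algorithm uses Goffin's geometric step sizes [19].

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the Frobenius norm and $\Pi_S$ for the orthogonal projection on $S$. Symmetric matrices are ordered by $\preceq$. "W.h.p." means with probability tending to one as $N\to\infty$ at fixed $P$.

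## 2 The threshold of blind calibration

### 2.1 Model of signals and sensors

**Signals.** Call a random vector *stratified* if its law is a countable mixture of laws, each with a density on an embedded real-analytic submanifold. Points count as submanifolds. The tangent space of the vector is that of the manifold from which it was drawn.

This space is almost surely a function of the vector. Indeed, on the common part of two components of the mixture, almost every point is a density point of the intersection in both manifolds. At such a point each tangent space contains the other.

The $P$ signals are the columns of $X\in\mathbb R^{N\times P}$. Its rows $x_i$ are i.i.d. copies of a stratified vector $x\in\mathbb R^P$ with finite fourth moment and positive definite covariance. Let $Q=\mathbb E\,xx^\top$, and let $U$ be the tangent space of $x$. For Gauss–Bernoulli entries, $U$ is the coordinate subspace of the support of $x$.

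**Sensors.** Sensor $\mu$ receives the row $z_\mu$ of $Z=WX$, where $W\in\mathbb R^{M\times N}$, and outputs
$$y_\mu=\Phi(z_\mu,s_\mu)\in\mathbb R^q .$$
The calibration variables $s_\mu$ are i.i.d., and $W$, $X$, $(s_\mu)$ are independent. We observe $W$ and the matrix of outputs $Y$.

Each $s=(\ell,\sigma)$ consists of a type $\ell$ from a countable set and a parameter $\sigma\in\mathbb R^{d_\ell}$, $d_\ell\ge0$, which has a density given $\ell$. In single-sensor formulas, $z\sim\mathcal N(0,Q)$ is independent of $s$ and $y=\Phi(z,s)$. For each type, $\Phi$ is Borel, and it is analytic on an open set that contains $(z,\sigma)$ almost surely. This allows saturation, quantization and faulty sensors. A *reference sensor* is a calibrated one, which outputs $z_\mu$.

The perturbations of the input that a change of calibration can hide, to first order, form the random subspace
$$T=\{h\in\mathbb R^P:\ \partial_z\Phi\,h\in\operatorname{range}\partial_\sigma\Phi\}.$$

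**Threshold.** For a subspace $L\subset\mathbb R^P$, set
$$D(L)=\mathbb E\dim(L\cap U),\qquad R(L)=\dim L-\mathbb E\dim(L\cap T)=\mathbb E[\dim(L+T)-\dim T].$$
If every $x_i$ were known modulo $L$, these would be the numbers of unknowns per row of $X$ and of equations per sensor. Define
$$\boxed{\ \alpha_*=\sup_{L\ne0}\frac{D(L)}{R(L)}\ }\tag{1}$$
with $0/0=0$ and $a/0=\infty$ for $a>0$. The term $L=\mathbb R^P$ is the counting bound.

We use three further definitions.

- The sensors are *non-degenerate* if no fixed nonzero vector lies in $T$ almost surely.
- They are *informative* if $\mathbb E[z\mid y]$ has positive definite covariance.
- A sequence of matrices is *admissible* if $M^{-1}\sum_\mu\delta_{z_\mu}$ converges weakly to $\mathcal N(0,Q)$ in probability. This includes i.i.d. $\mathcal N(0,1/N)$ matrices and the coupled matrices of Section 3.

For non-degenerate sensors, Fatou's lemma and compactness give $R_0:=\inf_{|h|=1}\mathbb P(h\notin T)>0$. Since $R(L)\ge R_0$ for $L\neq0$, the threshold is finite. For $\beta>\alpha_*$ we then have
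$$\beta R(L)-D(L)\ge\gamma:=(\beta-\alpha_*)R_0>0\qquad\text{for all }L\ne0.\tag{2}$$

### 2.2 Main results

Blind data may leave a global ambiguity, such as a common scale in gain calibration. We therefore state identifiability for the column space $\operatorname{col}X$.

**Theorem 1.** *Let $M/N\to\alpha>0$.*

*(a) If $\alpha<\alpha_*$ and the matrices are admissible, every estimator of $\operatorname{col}X$ is correct with probability tending to zero. For some $\delta>0$, this remains true after adding $\delta N$ reference sensors with any rows independent of $X$ and $(s_\mu)$.*

*(b) If the sensors are non-degenerate, $\alpha>\alpha_*$ and $W$ has i.i.d. $\mathcal N(0,1/N)$ entries, some estimator returns $\operatorname{col}X$ w.h.p. Adding $P$ reference sensors with Gaussian rows then determines $X$.*

In operation counts, real arithmetic has unit cost. So does the evaluation of finitely many fixed functions of a bounded number of variables, as is usual for AMP. These functions and all constants are independent of $N$.

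**Theorem 2.** *Assume that the sensors are non-degenerate and that $\alpha>\alpha_*$.*

*(a) For every $\delta>0$, there are a spatially coupled Gaussian design with at most $\alpha N$ sensors and $\delta N$ reference sensors, and an algorithm, with the following property. W.h.p., simultaneously for all $\varepsilon\in(0,1/2)$, the algorithm reaches $\|\hat X-X\|\le\varepsilon\sqrt N$ within $O(N^2\log(1/\varepsilon))$ operations.*

*(b) If the sensors are also informative, there is a spatially coupled design with at most $\alpha N$ sensors and no reference sensor with the following property. For every fixed $\eta\in(0,1/2)$, cal-AMP with smoothed update functions, which may depend on $\eta$, reaches $\|\hat X-X\|^2\le\eta N$ w.h.p. in $O(\log(1/\eta))$ iterations.*

Once $X$ is known, each sensor has $P$ known input–output pairs, and its calibration becomes a supervised problem.

### 2.3 Local equations

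To treat signals and sensors together, let $(v,u,S)$ denote either $(x,0,U)$ or $(z,y,T)$.

**Lemma 1.** *There are countably many analytic maps $F_j(v,u)$, defined on open sets and with $\partial_vF_j$ surjective, and a measurable index $j=j(v,u)$, such that almost surely*
$$F_j(v,u)=0,\qquad S=\ker\partial_vF_j(v,u).$$

*Proof.* For $x$, take local equations of the manifolds, allowing the empty system.

For the sensor, remove a closed null set so that the ranks of $\partial_\sigma\Phi$ and $(\partial_z\Phi,\partial_\sigma\Phi)$ are locally constant. Then $(z,\sigma)\mapsto(z,\Phi)$ is locally a submersion onto an analytic manifold. Hence $(z,y)$ is stratified, and $T$ consists of the $h$ such that $(h,0)$ lies in its tangent space. In particular, $T$ is a function of $(z,y)$.

If $\tilde F=0$ is a regular local equation of this manifold, then $T=\ker\partial_z\tilde F$. Since $\dim T$ is locally constant, it suffices to keep a maximal set of components of $\tilde F$ with independent $z$-gradients and to shrink the domain.

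In both cases we obtain a random index with the required properties. Let $j(v,u)$ be its least value of positive conditional probability given $(v,u)$. ∎

### 2.4 Below the threshold

*Proof of Theorem 1(a).* Choose $L$ with $D(L)>\alpha R(L)$. The quantity
$$\dim L-\dim(L\cap T)=\operatorname{rank}(\partial_z\Phi|_L,\partial_\sigma\Phi)-\operatorname{rank}\partial_\sigma\Phi$$
is locally constant on an open set of full probability on which $\Phi$ is analytic. Let $\mathcal B$ contain the reference sensors and the sensors whose $(z_\mu,\sigma_\mu)$ falls outside this set. By admissibility, there are $o(N)$ of the latter w.h.p.

Consider the matrices $H$ such that
$$h_i\in L\cap U_i,\qquad (WH)_\mu\in T_\mu\ \ (\mu\notin\mathcal B),\qquad (WH)_\mu=0\ \ (\mu\in\mathcal B).\tag{3}$$
Every row of $WH$ already lies in $L$. By admissibility and the law of large numbers, the solution space has dimension at least $N(D(L)-\alpha R(L)-P\delta-o(1))$ w.h.p. For small $\delta$ this exceeds $P^2$. We show that success has probability zero on the event that the dimension exceeds $P^2$.

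Condition on $W$, the sensor types, the manifolds of the $x_i$ and any randomness of the estimator. Fix a possible value of $\mathcal B$ and the parameters $(\sigma_\mu)_{\mu\in\mathcal B}$. The remaining variables $\theta=(X,(\sigma_\mu)_{\mu\notin\mathcal B})$ have a density on an analytic manifold. On the open subset where the sensors outside $\mathcal B$ are regular, the data are determined by the analytic map
$$\Xi(\theta)=\big((y_\mu)_{\mu\notin\mathcal B},(z_\mu)_{\mu\in\mathcal B}\big).$$

Outside a null set, $\Xi$ has locally constant rank. There we take local coordinates $(\theta_1,\theta_2)$ in which the fibers of $\Xi$ are the sets of constant $\theta_1$. By the definition of $T$, each solution of (3) extends to a vector of $\ker d\Xi$. Thus $\partial_{\theta_2}X$ has rank greater than $P^2$ on our event.

The estimate is constant on a fiber, so success confines $X$ to a fixed linear space of dimension at most $P^2$. At a density point of the successful part of the fiber, $\partial_{\theta_2}X$ therefore has rank at most $P^2$. The successful part of our event is thus null in each fiber. Fubini's theorem concludes. ∎

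### 2.5 Above the threshold for i.i.d. matrices

*Proof of Theorem 1(b).* For each $k$, the sets $\{S:\dim(S\cap L)\ge k\}$, indexed by $L$, form a semialgebraic family. They therefore have finite VC dimension. Given $X$, the $z_\mu$ are i.i.d. Gaussian with covariance tending to $Q$. The uniform law of large numbers and (2) give, w.h.p.,
$$\sum_\mu\big[\dim L-\dim(L\cap T_\mu)\big]>\sum_i\dim(L\cap U_i)+P^2\qquad\text{for all }L\neq0.\tag{4}$$

Draw $X'$ from the posterior, so that $(W,X',Y)$ has the law of $(W,X,Y)$. Then w.h.p. $X'$ has rank $P$ and satisfies, for some choice of indices, the equations
$$F_{j_i}(x_i')=0,\qquad F_{k_\mu}\big((WX')_\mu,y_\mu\big)=0\tag{5}$$
of Lemma 1, with kernels $U_i',T_\mu'$ obeying (4). It suffices to show that, almost surely, every such $X'$ has $\operatorname{col}X'\subset\operatorname{col}X$.

Condition on $X$, of rank $P$, and on $Z$ and $Y$. Let the columns of $O$ be an orthonormal basis of $(\operatorname{col}X)^\perp$. The matrix $\tilde W=WO$ still has a density, and
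$$WX'=ZX^+X'+\tilde W\,O^\top X'.$$
Fix the indices in (5) and an integer $l\ge1$. The matrices $X'$ with $\operatorname{rank}(O^\top X')=l$ form a manifold $\mathcal X_l$ of dimension $P^2+l(N-l)$. If $L$ is the row space of $O^\top X'$, the tangent space of $\mathcal X_l$ contains every matrix with rows in $L$.

Differentiate (5) in $(X',\tilde W)$. The first group of equations does not involve $\tilde W$ and has rank at least $\sum_i[l-\dim(L\cap U_i')]$. Varying $\tilde W$ moves each $(WX')_\mu$ independently through $L$. By (4), the total rank is at least
$$\sum_i[l-\dim(L\cap U_i')]+\sum_\mu[l-\dim(L\cap T_\mu')]>lN+P^2\ge\dim\mathcal X_l .$$
The solutions obeying (4) are thus covered by countably many manifolds of dimension less than $M(N-P)$. Their projection on the variable $\tilde W$ is null. A countable union over $l$ and the indices proves the claim.

Finally, $P$ Gaussian reference rows $W_0$ give $X=X'(W_0X')^{-1}W_0X$. ∎

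## 3 Spatially coupled cal-AMP

From now on the sensors are non-degenerate, and we fix $\alpha_*<\beta<\alpha$. A linear change of coordinates in $\mathbb R^P$ preserves (1), so in Sections 3 and 4 we assume $Q=I$.

### 3.1 Update functions

**Error matrices.** For $\Gamma\succeq0$ and an independent standard Gaussian vector $\xi$, let
$$m(\Gamma)=\mathbb E\operatorname{Cov}(v\mid u,\Gamma^{1/2}v+\xi).$$
We write $m_x$ and $m_z$ for the two cases. We use the following standard facts [20]. The map $m$ is continuous and non-increasing. Independent observations add their matrices $\Gamma$. The gradient of $2I(v;\Gamma^{1/2}v+\xi\mid u)$ is $m(\Gamma)$.

Correcting an estimate linearly with a new observation shows that, for $V\succ0$,
$$m(\Gamma)\preceq V\ \Longrightarrow\ m(\Gamma+\lambda I)\preceq(V^{-1}+\lambda I)^{-1}.\tag{6}$$
Also $m_x(\Gamma)\succ0$, because the posterior of $x$ is equivalent to its prior.

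**Input and output functions.** For $0\prec V\preceq I$, write $z=\omega+V^{1/2}\xi$ with $\omega\sim\mathcal N(0,I-V)$ independent of $\xi$. Observing $\omega$ is equivalent to observing $z$ with $\Gamma=V^{-1}-I$. The update functions of [1] are
$$f_\Lambda(b)=\mathbb E[x\mid\Lambda x+\Lambda^{1/2}\xi=b],\qquad g_V(\omega,y)=V^{-1}(\mathbb E[z\mid\omega,y]-\omega).$$
Set
$$J(V)=\mathbb E\,g_Vg_V^\top=V^{-1}-V^{-1}m_z(V^{-1}-I)V^{-1}.\tag{7}$$

Then $0\preceq J(V)\preceq V^{-1}$, and $J$ is non-increasing. To see the latter, take $V'\preceq V$ and obtain $\omega'$ from $\omega$ by an independent Gaussian increment. Since $\mathbb E[V'^{-1}(z-\omega')\mid\omega,z,s]=V^{-1}(z-\omega)$, we have $g_V=\mathbb E[g_{V'}\mid\omega,y]$, and Jensen's inequality applies. Informative sensors are those with $J(I)\succ0$. Reference sensors have $J(V)=V^{-1}$.

**Potentials.** Define
$$\mathcal I_x(\Lambda)=2I(x;\Lambda^{1/2}x+\xi),\qquad \mathcal I_z(V)=-\log\det V-2I(z;\omega\mid y).$$
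By the facts above,
$$\nabla\mathcal I_x=m_x,\qquad\nabla\mathcal I_z=-J.\tag{8}$$

### 3.2 Algorithm and State Evolution

**Design.** Split the columns into $K$ blocks $c\in\mathbb Z/K\mathbb Z$ of size $n=N/K$. We ignore rounding. For each $r\in\mathbb Z/K\mathbb Z$, take a block of $\beta_rn$ rows with $\beta_r=\beta$. Entries are independent $\mathcal N(0,a_{rc}/n)$, where
$$a_{rc}=w^{-1}\mathbb 1\{c\in\{r-w+1,\dots,r\}\},\qquad 2\le w<K.$$

Add a *seed* block of $\beta_{\rm seed}n$ rows with the variance profile of $r=0$. It consists of reference sensors for Theorem 2(a), and of ordinary sensors for Theorem 2(b). In both cases we can choose $\beta_{\rm seed}$ so that
$$\beta_{\rm seed}J_{\rm seed}(I)\succeq w^2I.\tag{9}$$
We will choose $w$ first, then $\beta_{\rm seed}$, and finally $K$ so large that $\beta_{\rm seed}/K<\alpha-\beta$. For Theorem 2(a) we also require $\beta_{\rm seed}/K<\delta/2$. The operator norm of $W$ is bounded w.h.p.

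**Algorithm.** Starting from $g^{-1}=0$, iterate for $\mu$ in block $r$ and $i$ in block $c$:
$$\begin{aligned}\omega_\mu^t&=(W\hat X^t)_\mu-\mathsf B_r^tg_\mu^{t-1},& g_\mu^t&=g_r^t(\omega_\mu^t,y_\mu),\\ b_i^t&=(W^\top g^t)_i+\mathsf A_c^t\hat x_i^t,&\hat x_i^{t+1}&=f_c^t(b_i^t).\end{aligned}\tag{10}$$

**State Evolution.** We use the SE theorem for matrix-valued AMP ([21, Theorem 1], [22, Section 3]). Block variances reduce to an i.i.d. matrix by carrying one copy of each vector per block, weighted by $\sqrt{a_{rc}}$; see [21, Section 3.5] and [13]. The statement we need is as follows.

Allow the functions in (10) to depend on side variables that are i.i.d. in each block and independent of $W$. Suppose that $g$ is Lipschitz in $(\omega,z)$ and $f$ is Lipschitz in $b$, and that both are bounded at the origin, uniformly in the side variables. Suppose that the $(x_i,\hat x_i^0)$ are i.i.d., independent of $W$, with finite fourth moment. Then at each fixed time, the empirical laws in each block converge in probability, with their second moments, to the following laws.

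- In row block $r$, the pair $(z,\omega^t)$ is centered Gaussian and independent of the side variables. Its covariance is $\sum_ca_{rc}\mathbb E(x,\hat x_c^t)^{\otimes2}$.
- In column block $c$, we have $b^t=\mathsf M_c^tx+(\mathsf S_c^t)^{1/2}\xi$ and $\hat x_c^{t+1}=f_c^t(b^t)$.

The coefficients, including those used in (10), are
$$(\mathsf M_c^t,\mathsf S_c^t,\mathsf A_c^t)=\sum_r\beta_ra_{rc}\,\mathbb E\big(\partial_zg_r^t,\ g_r^tg_r^{t\top},\ -\partial_\omega g_r^t\big),\qquad\mathsf B_r^{t+1}=\sum_ca_{rc}\mathbb E\,\partial_bf_c^t.$$

With $\hat X^0=0$, substituting $g_V$ and $f_\Lambda$ formally gives $\mathsf M=\mathsf S=\Lambda$ and
$$V_r^t=\sum_ca_{rc}E_c^t,\qquad\Lambda_c^t=\sum_r\beta_ra_{rc}J_r(V_r^t),\qquad E_c^{t+1}=m_x(\Lambda_c^t),\qquad E_c^0=I.\tag{11}$$
These functions need not be Lipschitz, so an approximation is required.

**Lemma 2.** *For every $t$ and $\eta>0$, there are smooth compactly supported update functions and deterministic coefficients for which (10) satisfies, w.h.p.,*
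$$N^{-1}\|\hat X^t-X\|^2\le K^{-1}\sum_c\operatorname{tr}E_c^t+\eta.$$

*Proof.* First fix smooth compactly supported functions $g(\omega,y)$ and $f(b)$. When $\Phi$ is Lipschitz in $z$, Gaussian integration by parts gives
$$\mathbb E\,\partial_zg=\mathbb E[gz^\top]-\mathbb E[\partial_\omega g]\,\mathbb E[\omega z^\top].$$
Take this as the definition for Borel $\Phi$. Write $\omega=Az+\Sigma^{1/2}\xi$, where $z\sim\mathcal N(0,I)$ in every block. This shows that each half-step of the SE is continuous in its input parameters, and in $\Phi$ for convergence in probability.

Choose a bounded $\Phi^\tau$, uniformly Lipschitz in $z$, with $\mathbb P(|\Phi^\tau-\Phi|>\tau)<\tau$. Given $X$, the inputs in a block are i.i.d. Gaussian with covariance tending to $I$. So w.h.p. replacing $\Phi$ by $\Phi^\tau$ changes at most $2\tau M$ outputs by more than $\tau$. The update functions are bounded and Lipschitz, and the coefficients converge as $\tau\to0$. The iterates therefore change by $o_\tau(1)\sqrt N$. Hence the SE holds for $\Phi$ itself.

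Now consider one half-step at the input parameters prescribed by (11). Its output is arbitrarily close to that of (11) if the update function is close enough in $L^2$ to $g_V$ or $f_\Lambda$. For $\mathsf M$, this uses the identity $\mathbb E\,\partial_zg=\mathbb E[g(z-\omega)^\top]V^{-1}$, which holds at these parameters.

Choose the functions backwards in time. Once a half-step is fixed, its continuity specifies the accuracy required of the preceding one. ∎

### 3.3 Error matrices at high precision

For $A\succ0$ and a subspace $S$ with orthonormal basis matrix $\iota$, put
$$\operatorname{inv}_S(A)=\iota(\iota^\top A\iota)^{-1}\iota^\top.$$
This is non-increasing in $A$, and $\operatorname{inv}_S(A)A$ is a projection onto $S$. We will use
$$\operatorname{inv}_S(A)\,A\,\operatorname{inv}_S(A)=\operatorname{inv}_S(A),\qquad\operatorname{inv}_{S^\perp}(A)=A^{-1}-A^{-1}\operatorname{inv}_S(A^{-1})A^{-1}.\tag{12}$$

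**Lemma 3.** *(i) For fixed $\Gamma\succ0$, we have $\lambda\,m(\lambda\Gamma)\preceq\mathbb E\operatorname{inv}_S(\Gamma)+o(1)I$ as $\lambda\to\infty$.*

*(ii) Let $\lambda_k\to\infty$, let $\Gamma_k\succeq0$ be arbitrary, and put $m_k=\lambda_k\,m(\Gamma_k+\lambda_kI)$. If $\operatorname{tr}(\Pi_{L^\perp}m_k)\to0$, then*
$$\limsup_k\operatorname{tr}m_k\le\mathbb E\dim(S\cap L).$$

*Proof.* In case (i), take any sequence $\lambda_k\to\infty$. In case (ii), put $\Gamma=I$. Let the observation $\mathcal O_k$ consist of $u$ and $v+\zeta/\sqrt{\lambda_k}$, with an independent $\zeta\sim\mathcal N(0,\Gamma^{-1})$. In case (ii), it also contains an independent observation with matrix $\Gamma_k$.

Let $(v',\zeta')$ be a conditionally independent copy of $(v,\zeta)$ given $\mathcal O_k$. Then $(v',u)$ has the law of $(v,u)$, and $\sqrt{\lambda_k}(v-v')=\zeta'-\zeta$ is bounded in $L^4$.

For every bounded Borel $\varphi$, the difference $\varphi(v,u)-\varphi(v',u)$ tends to zero in probability. This follows by approximating $\varphi$ in $L^1$ of the common law by uniformly continuous functions. In particular, the two points have the same index in Lemma 1 with probability tending to one. Expanding $F_j(v',u)-F_j(v,u)=0$ and using uniform integrability gives
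$$\Pi_{S^\perp}(\zeta'-\zeta)\to0\quad\text{in }L^2.\tag{13}$$

(i) Let $\pi=\operatorname{inv}_S(\Gamma)\Gamma$, a bounded function of $(v,u)$, and let $\pi'$ be its value at $(v',u)$. By (13), $\zeta-\zeta'=\pi\zeta-\pi'\zeta'+o(1)$ in $L^2$. The two terms on the right are conditionally i.i.d. Therefore
$$\lambda_km(\lambda_k\Gamma)=\tfrac12\mathbb E(\zeta-\zeta')^{\otimes2}\preceq\mathbb E(\pi\zeta)^{\otimes2}+o(1)I=\mathbb E\operatorname{inv}_S(\Gamma)+o(1)I.$$

(ii) The rescaled error is
$$e_k=\sqrt{\lambda_k}\,(v-\mathbb E[v\mid\mathcal O_k])=\mathbb E[\zeta\mid\mathcal O_k]-\zeta=\mathbb E[\zeta'-\zeta\mid v,\mathcal O_k].$$
Its distance to $S$ tends to zero in $L^2$ by (13). Its distance to $L$ does so by assumption. For each value of $S$, the distance to $S\cap L$ is at most a finite multiple of the sum of these two distances. The law of $S$ is fixed and $e_k$ is bounded in $L^4$, so $e_k-\Pi_{S\cap L}e_k\to0$ in $L^2$.

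Since $e_k$ is orthogonal to functions of $\mathcal O_k$, and $\zeta$ is independent of $S$,
$$\mathbb E|e_k|^2=-\mathbb E\langle e_k,\zeta\rangle=-\mathbb E\langle e_k,\Pi_{S\cap L}\zeta\rangle+o(1)\le\sqrt{\mathbb E|e_k|^2\;\mathbb E\dim(S\cap L)}+o(1).$$
As $\operatorname{tr}m_k=\mathbb E|e_k|^2$, this proves (ii). ∎

### 3.4 Contraction near the solution

Define
$$\mathcal E(\Lambda)=\mathbb E\operatorname{inv}_U(\Lambda),\qquad\mathcal J(V)=\mathbb E\operatorname{inv}_{T^\perp}(V).$$
Non-degeneracy gives $\mathcal J(V)\succ0$ for $V\succ0$. The map $\Theta=\mathcal E\circ\mathcal J$ is continuous, non-decreasing and homogeneous of degree one on positive definite matrices.

**Lemma 4.** *For every $\beta'>\alpha_*$ there is $B\succ0$ with $\Theta(B)\preceq\beta'B$.*

*Proof.* For $\tau>0$, consider the map that sends $V$ to $\Theta(V)+\tau I$ normalized to trace one. Since $\Theta(V)\preceq\Theta(I)$ when $\operatorname{tr}V=1$, it preserves $\{V\succeq cI,\ \operatorname{tr}V=1\}$ for small $c>0$. Brouwer's theorem gives
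$$\Theta(V_\tau)+\tau I=\nu_\tau V_\tau,\qquad V_\tau\succ0,\quad\operatorname{tr}V_\tau=1.$$
Along a sequence $\tau\to0$, let $V_\tau\to V$ and $\nu_\tau\to\nu$. It suffices to show $\nu\le\alpha_*$, since we can then take $B=V_\tau$ for small $\tau$.

Let $L=\operatorname{range}V\ne0$ and $\Lambda_\eta=\mathcal J(V+\eta I)$. Monotonicity gives $\nu V\preceq\mathcal E(\Lambda_\eta)$ for all $\eta>0$. As $\eta\downarrow0$, the matrix $\Lambda_\eta$ increases, so $\operatorname{inv}_U(\Lambda_\eta)$ decreases to a limit $C_U$. Thus $\nu V\preceq\mathbb E\,C_U$.

Consider the subspace
$$L'=\{h:\ \sup_\eta h^\top\Lambda_\eta h<\infty\}.$$
If $h\notin L+T$, then $h^\top\operatorname{inv}_{T^\perp}(V+\eta I)h\to\infty$. By monotone convergence applied to a basis of $L'$, we have $L'\subset L+T$ almost surely. Hence $R(L')\le R(L)$.

The first identity in (12) and monotonicity give $C_U\Lambda_\eta C_U\preceq C_U$ for every $\eta$. It follows that $\operatorname{range}C_U\subset U\cap L'$ and that $\operatorname{tr}(\Lambda_\eta C_U)\le\operatorname{rank}C_U$. Therefore
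$$\nu\operatorname{tr}(\Lambda_\eta V)\le D(L')\le\alpha_*R(L')\le\alpha_*R(L).$$
Finally, $\operatorname{tr}(\Lambda_\eta V)\to\mathbb E\operatorname{rank}(\Pi_{T^\perp}V\Pi_{T^\perp})=R(L)>0$. ∎

Fix $\beta'\in(\alpha_*,\beta)$, the corresponding $B$, and $\kappa\in(\beta'/\beta,1)$. For each $\tau\in(0,1)$ and small $\eta$, we have $(\eta B)^{-1}-I\succeq(1-\tau)(\eta B)^{-1}$. Lemma 3(i), (7) and (12) then give
$$\eta J(\eta B)\succeq\mathcal J(B)-o(1)I\qquad(\eta\to0).$$
Applying Lemma 3(i) to $m_x$, we find $\eta_0>0$, with $\eta_0B\preceq I$, such that
$$m_x\big(\beta J(\eta B)\big)\preceq\kappa\,\eta B\qquad\text{for all }0<\eta\le\eta_0.\tag{14}$$

### 3.5 Propagation from the seed

It remains to bring (11) into the range of (14). Put $\epsilon=1/w$ and consider the following comparison recursion on $\mathbb Z$:
$$\begin{gathered}\bar E_r=\frac1w\sum_{j=0}^{w-1}\tilde E_{r-j},\qquad V_r=\epsilon I+(1-\epsilon)\bar E_r,\qquad G_r=\beta(1-\epsilon)J(V_r),\\ \Lambda_c=\frac1w\sum_{j=0}^{w-1}G_{c+j},\qquad\tilde E_c\leftarrow\mathbb 1\{c\ge1\}\,m_x(\Lambda_c).\end{gathered}\tag{15}$$
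Start from $\tilde E_c^0=\mathbb 1\{c\ge1\}I$. By monotonicity, the iterates decrease in time and are non-decreasing in $c$. They converge to a fixed point $(\tilde E_c)$ that is non-decreasing in $c$.

**Lemma 5.** *There is a constant $C_1$, independent of $w$, such that $\tilde E_c\preceq(C_1/w)I$ for all $c$.*

*Proof.* Let $E$, $G$ and $V$ be the limits of $\tilde E_c$, $G_r$ and $V_r$ at $+\infty$. Then $m_x(G)=E\preceq V$ and $\epsilon I\preceq V\preceq I$. We bound $v_1=\|V\|_{\rm op}$.

*Step 1: a sum rule.* The sequence $\Lambda_c$ decreases from $G_0$ to $G$, and $\tilde E_c\preceq m_x(\Lambda_c)$ for every $c$. By (8) and summation by parts,
$$\begin{aligned}\mathcal I_x(G_0)-\mathcal I_x(G)&\ge\sum_c\operatorname{tr}\tilde E_c(\Lambda_c-\Lambda_{c+1})=\sum_{r\ge1}\operatorname{tr}\bar E_r(G_r-G_{r+1})\\&=\sum_{r\ge1}\operatorname{tr}G_r(\bar E_r-\bar E_{r-1})-\operatorname{tr}EG.\end{aligned}$$
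Since $J$ is non-increasing, (8) also gives
$$\beta[\mathcal I_z(\epsilon I)-\mathcal I_z(V)]\le\sum_{r\ge1}\operatorname{tr}G_{r-1}(\bar E_r-\bar E_{r-1}).$$
We have $0\preceq\bar E_r-\bar E_{r-1}\preceq I/w$ and $G_0\preceq\beta wI$. The last two sums therefore differ by at most $\operatorname{tr}G_0/w\le\beta P$. Moreover $\operatorname{tr}EG\le\beta\operatorname{tr}VJ(V)\le\beta P$. Hence
$$\mathcal I_x(G_0)-\mathcal I_x(G)-\beta[\mathcal I_z(\epsilon I)-\mathcal I_z(V)]\ge-2\beta P.\tag{16}$$

*Step 2: an integral over scales.* Let $V(\lambda)=(V^{-1}+\lambda I)^{-1}$. Since $G_0\preceq G+\beta wI$ and $m_x(G+\lambda I)\preceq I/\lambda$,
$$\mathcal I_x(G_0)-\mathcal I_x(G)\le\int_0^w\operatorname{tr}m_x(G+\lambda I)\,d\lambda+P\log^+\beta.$$
Since $V(w)\succeq\epsilon I/2$, we have $\mathcal I_z(V(w))\le\mathcal I_z(\epsilon I)+P\log2$. By (7) and (8), this yields
$$\mathcal I_z(\epsilon I)-\mathcal I_z(V)\ge\int_0^w\operatorname{tr}\big[V(\lambda)-m_z(V^{-1}-I+\lambda I)\big]\,d\lambda-P\log2.$$
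Define
$$\psi(\lambda)=\lambda\operatorname{tr}m_x(G+\lambda I)-\beta\lambda\operatorname{tr}\big[V(\lambda)-m_z(V^{-1}-I+\lambda I)\big].$$
Then (16) implies, with $C$ depending only on $\beta$ and $P$,
$$\int_0^w\psi(\lambda)\frac{d\lambda}\lambda\ge-C.\tag{17}$$
By (6), both error matrices in $\psi$ are at most $V(\lambda)$. In particular, $\psi(\lambda)\le P\min(1,\lambda v_1)$.

*Step 3: most scales contribute negatively.* We claim that there is $A>1$, independent of $w$, such that
$$\lambda v_1>A\ \text{ and }\ \operatorname{spec}(\lambda V)\cap[A^{-1},A]=\emptyset\quad\Longrightarrow\quad\psi(\lambda)\le-\gamma/2.\tag{18}$$
Otherwise take counterexamples with $A\to\infty$. Then $\lambda\to\infty$, because $v_1\le1$. Each eigenvalue of $\lambda V(\lambda)$ approaches $\{0,1\}$, and the largest tends to $1$. Along a subsequence, $\lambda V(\lambda)\to\Pi_L$ for some $L\ne0$.

Both error matrices are at most $V(\lambda)$, so both satisfy the hypothesis of Lemma 3(ii) with this same $L$. Thus
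$$\limsup\psi(\lambda)\le D(L)-\beta\big[\dim L-\mathbb E\dim(L\cap T)\big]\le-\gamma$$
by (2). This contradiction proves (18).

*Step 4: conclusion.* The spectral condition in (18) fails on a set of $d\lambda/\lambda$-measure at most $2P\log A$. The range $\lambda\le A/v_1$ contributes at most $P(1+\log A)$ to the integral. Therefore
$$\int_0^w\psi(\lambda)\frac{d\lambda}\lambda\le C'-\frac\gamma2\log^+\frac{wv_1}A,$$
with $C'$ independent of $w$. Comparing with (17) bounds $wv_1$. ∎

**Proposition 6.** *For $w$ large enough, the recursion (11) satisfies $E_c^t\preceq C\kappa^tI$ for all $c$ and $t$.*

*Proof.* Extend $E_c^t$ periodically to $c\in\mathbb Z$. By (9), $E_c^t\preceq\epsilon I$ for $1-w\le c\le0$ and $t\ge1$. Comparing (11) with (15), induction on $t$ gives
$$E_c^{t+1}\preceq\epsilon I+(1-\epsilon)\tilde E_c^t\qquad(c\ge1-w).$$
By Lemma 5, after finitely many steps all $K$ blocks satisfy $E_c^t\preceq(C_1+2)I/w$. Choose $w$ so that this is at most $\eta_0B$. From then on, (14) and monotonicity multiply the bound by $\kappa$ at every step. ∎

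Proposition 6 and Lemma 2 prove Theorem 2(b). With a seed of reference sensors, they give the same conclusion without assuming that the sensors are informative.

## 4 From small error to exact reconstruction

We now prove Theorem 2(a). Add $M_0=\delta N/2$ reference sensors with an independent matrix $W_0$ of i.i.d. $\mathcal N(0,1/N)$ entries. In this section, $W$ denotes the coupled matrix without its seed.

### 4.1 Stability of the linearized problem

**Lemma 7.** *There is $c_0>0$ such that w.h.p., for all $H\in\mathbb R^{N\times P}$,*
$$\sum_i|\Pi_{U_i^\perp}h_i|+\sum_\mu|\Pi_{T_\mu^\perp}(WH)_\mu|+\sum_\nu|(W_0H)_\nu|\ge c_0\sqrt N\,\|H\|.\tag{19}$$

*Proof.* Let $\mathcal AH=\big((\Pi_{U_i^\perp}h_i)_i,(\Pi_{T_\mu^\perp}(WH)_\mu)_\mu\big)$. Its operator norm is bounded w.h.p.

*Step 1: few small singular values.* We show that for each $\theta>0$ there is $c_\theta>0$ such that w.h.p. at most $\theta N$ eigenvalues of $\mathcal A^\top\mathcal A$ lie below $c_\theta^2$. Perturbations of $\mathcal A$ of rank $o(N)$ do not affect this claim.

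In each row block, the inputs $z_\mu$ depend only on the components of the rows along a subspace of dimension at most $P$, determined by $X$. Resample these components. The resulting matrix has the law of $W$, is independent of $X$, $Z$ and $(s_\mu)$, and differs from $W$ by rank at most $KP$. Also, the conditional law of each $T_\mu$ given $X$ converges in total variation to that of $T$. After changing $o(N)$ of the $T_\mu$, we may therefore assume that $W$, the $U_i$ and the $T_\mu$ are independent with their nominal laws.

Put $\mathsf A=\beta\mathcal J(B)$. Run (10), with iterates denoted $H^t$, from $h_i^0=\Pi_{U_i}h_i$ and with the linear functions
$$g_\mu(\omega)=-\operatorname{inv}_{T_\mu^\perp}(B)\,\omega,\qquad f_i(b)=\operatorname{inv}_{U_i}(\mathsf A)\,b.$$
The coefficient $\mathsf A_c^t$ then equals $\mathsf A$. Since $h_i^t\in U_i$,
$$h_i^{t+1}=h_i^t+\operatorname{inv}_{U_i}(\mathsf A)(W^\top g^t)_i.$$
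The function $g_\mu$ vanishes on $T_\mu$. By induction, the linear map $\mathcal P_t:H\mapsto H^t$ therefore satisfies
$$\|\mathcal P_tH-H\|\le C_t\|\mathcal AH\|.\tag{20}$$

Now take $H$ standard Gaussian and apply the SE, in which $\mathsf M=0$. If the second-moment matrix of $h^t$ is at most $aB$ in every block, then (12) gives $\mathsf S^t\preceq a\mathsf A$. The second-moment matrix of $h^{t+1}$ is then at most $a\mathcal E(\mathsf A)\preceq\kappa aB$. Hence $\|\mathcal P_tH\|^2\le C\kappa^tN$ w.h.p., with $C$ independent of $t$.

For fixed $t$, the operator norm of $\mathcal P_t$ is bounded, so this quadratic form concentrates. Thus $\operatorname{tr}\mathcal P_t^\top\mathcal P_t\le2C\kappa^tN$ w.h.p. On the spectral subspace where $\mathcal A^\top\mathcal A\preceq(2C_t)^{-2}$, inequality (20) gives $\|\mathcal P_tH\|\ge\|H\|/2$. The dimension of that subspace is therefore at most $8C\kappa^tN$. Taking $t$ large proves the claim.

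*Step 2: nearly invisible perturbations have small Gaussian width.* Return to the original $\mathcal A$, and let
$$\mathcal K=\{H:\ \|H\|=1,\ \|\mathcal AH\|_1\le c\sqrt N\},$$
where $\|\cdot\|_1$ is the entrywise norm. Decompose a standard Gaussian matrix as $G=G'+\mathcal A^\top G''$. Here $G'$ is its projection on the small eigenspaces of Step 1, and $G''$ is Gaussian with covariance at most $c_\theta^{-2}I$. For $H\in\mathcal K$ and $a>0$,
$$|\langle G,H\rangle|\le\|G'\|+ac\sqrt N+\|\mathcal A\|_{\rm op}\,\|(|G''|-a)_+\|,$$
where the last absolute value and positive part are entrywise. Choosing $a$ large and then $c$ small gives
$$\mathbb E_G\sup_{H\in\mathcal K}|\langle G,H\rangle|\le3\sqrt{\theta N}.$$
By Jensen's inequality, the same bound holds for the set of $k$-th columns of elements of $\mathcal K$, for each $k$.

*Step 3: the reference sensors detect $\mathcal K$.* We use [23, Lemma 2.1]. For a subset $\mathcal S$ of the unit ball and independent standard Gaussian vectors $\xi_1,\dots,\xi_{M_0}$, it gives w.h.p.
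$$\sup_{h\in\mathcal S}\Big|\frac1{M_0}\sum_\nu|\langle\xi_\nu,h\rangle|-\sqrt{2/\pi}\,|h|\Big|\le\frac4{\sqrt{M_0}}\,\mathbb E\sup_{h\in\mathcal S}|\langle\xi_1,h\rangle|+o(1).$$
The set $\mathcal K$ is independent of $W_0$, and each of its elements has a column of norm at least $P^{-1/2}$. For $\theta$ small compared with $\delta/P$, the third sum in (19) is thus at least $M_0/(4\sqrt{PN})$ on $\mathcal K$. For unit $H\notin\mathcal K$, the first two sums total at least $c\sqrt{N/P}$. ∎

### 4.2 Refinement algorithm

**Local directions.** Fix a small $\tau>0$. For each of the two triples $(v,u,S)$, choose finitely many disjoint compact sets $\mathcal C_j$, of total probability at least $1-\tau$, on which Lemma 1 holds with index $j$. Choose $\varrho>0$ so that their closed $\varrho$-neighborhoods are disjoint and lie in the domains of the $F_j$.

For $(\hat v,u)$ in the neighborhood of $\mathcal C_j$, let $\phi(\hat v,u)$ be the unit vector along the Newton correction $(\partial_vF_j)^+F_j$ evaluated at $(\hat v,u)$. Set $\phi=0$ if this correction vanishes, and outside the neighborhoods.

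Suppose $(v,u)\in\mathcal C_j$ and $|h|\le\varrho$. Let $\hat\Pi$ project on the row space of $\partial_vF_j(v+h,u)$. The correction at $v+h$ lies in the range of $\hat\Pi$ and equals $\hat\Pi h+O(|h|^2)$. Moreover $\hat\Pi=\Pi_{S^\perp}+O(|h|)$. After decreasing $\varrho$, we obtain
$$\langle\phi(v+h,u),h\rangle\ge|\Pi_{S^\perp}h|-\tau|h|.\tag{21}$$
For a reference sensor, take $\phi_0(\hat z,y)=(\hat z-y)/|\hat z-y|$, with value $0$ at $\hat z=y$.

**Algorithm.** Applying these functions row by row, define
$$\mathcal G(\hat X)=\phi_x(\hat X)+W^\top\phi_z(W\hat X,Y)+W_0^\top\phi_0(W_0\hat X,W_0X).$$
It is computed from the data in $O(N^2)$ operations. W.h.p., $\|\mathcal G\|\le C_2\sqrt N$ everywhere, with $C_2\ge c_0$ independent of $\tau$. Put
$$a=\frac{c_0}{2C_2^2},\qquad\chi=\Big(1-\frac{c_0^2}{4C_2^2}\Big)^{1/2}<1.$$
Starting from the output $\hat X_0$ of cal-AMP run to accuracy $\eta$, iterate
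$$\hat X_{k+1}=\hat X_k-a\sqrt\eta\,\chi^k\,\mathcal G(\hat X_k).\tag{22}$$

*Proof of Theorem 2(a).* Let $H=\hat X-X$ satisfy $\|H\|^2\le\eta N$. Call a row of $X$ or a sensor bad if its true pair $(v,u)$ lies outside the compact sets, or if its perturbation, $h_i$ or $(WH)_\mu$, has norm greater than $\varrho$.

If $\eta\le\tau\varrho^2$, then w.h.p. there are at most $C\tau N$ bad indices, uniformly in $H$, with $C$ independent of $\tau$. At a bad index, (21) holds with $2$ in place of $\tau$. Lemma 7 and the Cauchy–Schwarz inequality give
$$\langle\mathcal G(\hat X),H\rangle\ge(c_0-C'\sqrt\tau)\sqrt N\,\|H\|\ge\tfrac12c_0\sqrt N\,\|H\|,\tag{23}$$
once $\tau$ is small enough. Fix such a $\tau$, then $\varrho$, then $\eta$. Section 3 provides $\|\hat X_0-X\|^2\le\eta N$ w.h.p. in a constant number of iterations, without changing the design.

Let $H_k=\hat X_k-X$ and $r_k=\sqrt{\eta N}\chi^k$, and suppose $\|H_k\|\le r_k$. By (22) and (23),
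$$\|H_{k+1}\|^2\le\|H_k\|^2-c_0ar_k\|H_k\|+C_2^2a^2r_k^2.$$
The right side is convex in $\|H_k\|$. At both $\|H_k\|=0$ and $\|H_k\|=r_k$ it is at most $\chi^2r_k^2$. Hence $\|H_k\|\le r_k$ for every $k$, on a single event of probability tending to one. ∎

## 5 Test cases

When the signals play symmetric roles, three subspaces suffice to compute the threshold. We return to the original coordinates and write $\mathbf 1=(1,\dots,1)$.

**Proposition 8.** *Let $P\ge2$, and let the entries of $X$ be i.i.d. Gauss–Bernoulli with density $\rho>0$. Suppose that each sensor applies the same response to each of its $P$ inputs. Put*
$$d_T=\mathbb E\dim T,\qquad\pi_1=\mathbb P(\mathbf 1\in T),\qquad\pi_2=\mathbb P(T\perp\mathbf 1).$$
*Then*
$$\alpha_*=\max\left\{\frac{\rho P}{P-d_T},\ \frac{\rho^P}{1-\pi_1},\ \frac{\rho P-1+(1-\rho)^P}{P-d_T-\pi_2}\right\}.\tag{24}$$

*Proof.* For $0\le\alpha<\alpha_*$, the function $\Delta=D-\alpha R$ is upper semicontinuous and has a positive maximum. The dimension formula for subspaces gives
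$$\Delta(L+L')+\Delta(L\cap L')\ge\Delta(L)+\Delta(L').$$
The sum of two maximizers is therefore a maximizer, so there is a unique largest one. It is invariant under permutations of the coordinates. Hence it equals $\mathbb R^P$, $\mathbb R\mathbf 1$ or $\mathbf 1^\perp$. Evaluating $D/R$ on these three subspaces gives (24). ∎

**Gains.** In the noiseless test case of [1], $y=z/s$ with $s$ uniform on a positive interval. Then $T=\mathbb Rz$, $d_T=1$ and $\pi_1=\pi_2=0$, so
$$\alpha_*=\frac{\rho P}{P-1}.$$
The sensors are non-degenerate. They are informative because $\mathbb E[z\operatorname{sign}(y)^\top]$ is invertible. Both parts of Theorem 2 apply for every $P\ge2$, and indeed for every density of positive gains.

**Unknown nonlinear responses.** Let $y_k=p(z_k)=\sum_{j=1}^d\sigma_jz_k^{2j-1}$, where $d<P$ and $\sigma$ has a density on $(0,\infty)^d$. Then $T$ is spanned by the $d$ vectors $(z_k^{2j-1}/p'(z_k))_k$. The even polynomial $p'$ is linearly independent of the odd monomials, so $\pi_1=0$. Also $\sum_kz_k/p'(z_k)\ne0$ almost surely, so $\pi_2=0$. The threshold is $\rho P/(P-d)$.

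**Gains with saturation.** Clip each $z_k/s$ to a fixed interval around zero, and let $n_{\rm u}$ be the number of unsaturated outputs of a sensor. Then $P-d_T=\mathbb E(n_{\rm u}-1)_+$, $\pi_1=\mathbb P(n_{\rm u}\le1)$ and $\pi_2=0$. The first term of (24) is the largest, so $\alpha_*=\rho P/\mathbb E(n_{\rm u}-1)_+$.

**Offsets.** Let $y=z+s\mathbf 1$, where $s$ is drawn from a density with probability $p$ and is zero otherwise. Then $d_T=\pi_1=p$ and $\pi_2=1-p$, so
$$\alpha_*=\max\left\{\frac{\rho P}{P-p},\ \frac{\rho^P}{1-p}\right\}.$$
Here counting can fail. For $P=2$, $\rho=0.2$ and $p=0.95$, it predicts a rate of about $0.38$, whereas $\alpha_*=0.8$. The reason is that a fraction $\rho^P$ of the rows of $X$ can move along $\mathbf 1$ without changing their support, and only the sensors without offset detect this motion. For $p=1$, no finite rate allows exact reconstruction with admissible matrices.

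## 6 Conclusion

For non-degenerate piecewise analytic sensors and stratified signals, formula (1) is the threshold for exact blind reconstruction among admissible matrices. With spatial coupling and an arbitrarily small fraction of reference sensors, every rate above it is reached in quadratic time per digit of precision. Counting equations and unknowns gives the right answer once it is done on every subspace of $\mathbb R^P$.

Several questions remain open. Our exact algorithm uses $\delta N$ reference sensors, while $P$ suffice without computational constraints. Theorem 2 needs a designed matrix and makes no claim about efficient reconstruction with i.i.d. matrices. When $D(L)=R(L)=0$ for some $L\ne0$, as for discrete signals with quantized sensors, our achievability results do not apply. Finally, our algorithm treats the $P$ signals jointly, and we do not know how closely the online scheme of [1] can approach the same threshold.
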